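# Rigidity of Polynomial Maximal Correlation Functions: Hermite, Laguerre, and Jacobi

Claude

*Autonomous unpublished manuscript*

## I. Introduction

When a Gaussian, Poisson, or binomial likelihood is paired with its conjugate prior, the singular functions of the conditional expectation operator are classical orthogonal polynomials. These decompositions are presented as an instance of the Hermite, Laguerre, and Jacobi pattern in [Makur, 2016], which also asks which joint distributions have polynomial maximal correlation functions. (See also [Makur and Zheng, 2017] and the earlier treatment in [Diaconis et al., 2008].) The criterion given there imposes a pair of conditions for every degree.

In this report, we keep the three scalar likelihoods, allow an arbitrary prior, and ask how much of each decomposition can survive. We count the non-constant polynomials in the observation $Y$ that are singular functions with non-zero singular value. The three cases have different answers.

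1) **Hermite.** For the Gaussian likelihood, *one* such polynomial, of any degree, forces the prior to be Gaussian (Theorem 1).
2) **Laguerre.** For the Poisson likelihood, *two* linearly independent such polynomials, of any degrees, force the prior to be gamma (Theorem 2). Two cannot be lowered to one. Every polynomial of degree at least two whose zeros are all real and negative attains the maximal correlation under some non-gamma prior, and the value of the maximal correlation can be prescribed in $(0,1)$ (Theorem 3).
3) **Jacobi.** For the binomial likelihood, any initial segment of the singular pairs of a beta prior, up to all of those with non-zero singular value, is shared by a non-beta prior (Theorem 4).

Theorems 1 and 2 assume neither a prior density nor compactness of the operator. They also make no assumption on where the given singular values lie in the spectrum.

The closest earlier results concern degree one. A non-constant linear posterior mean characterizes the gamma prior for the Poisson likelihood [Johnson, 1957], and conjugate priors for many other exponential families, including the Gaussian [Diaconis and Ylvisaker, 1979]. In Gaussian noise, the prior must also be Gaussian or degenerate if $\mathbb{E}[X|Y]$ is a polynomial [Alghamdi and Calmon, 2021], or if the conditional median is linear [Barnes et al., 2023]. In all of these results, the quantity being estimated is $X$ itself. If the likelihood is not fixed, there is no rigidity, since Lancaster expansions give any finite number of polynomial singular pairs with prescribed compactly supported marginal densities [Papadatos, 2012]. To our knowledge, Theorems 1, 2, and 3 are new beyond the case of a linear singular function. Theorem 4 is elementary and completes the comparison.

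A singular function of degree $k$ yields a differential equation of order $k$ for the prior, which we study in Sections II and III. Asymptotic analysis reduces the rigidity theorems to priors that are a polynomial multiple of a conjugate density. We then remove the polynomial factor by locating its complex zeros. This two-stage plan resembles that of [Barnes et al., 2023], although both stages use different tools here. Sections IV, V, and VI treat the three cases in turn.

## II. Polynomial Maximal Correlation Functions

Let $C=\mathbb{E}[\cdot|Y]:\mathcal{L}^2(\mathbb{P}_X)\to\mathcal{L}^2(\mathbb{P}_Y)$, with adjoint $C^*=\mathbb{E}[\cdot|X]$. The maximal correlation $\rho_{\mathsf{max}}(X;Y)$ is the supremum of the Pearson correlation between a function of $X$ and a function of $Y$. Its square is the norm of $CC^*$ on the zero mean subspace of $\mathcal{L}^2(\mathbb{P}_Y)$ [Rényi, 1959].

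Until Section VI, we work with two models.

- In the *Gaussian model*, $\mathbb{P}_X$ is any probability law on $\mathbb{R}$ and $P_{Y|X=x}=\mathcal{N}(x,1)$. Other noise variances reduce to this one by scaling.
- In the *Poisson model*, $\mathbb{P}_X$ is any probability law on $[0,\infty)$ and $P_{Y|X=x}=\mathsf{Poisson}(x)$ on $\mathbb{N}=\{0,1,\dots\}$.

For a polynomial $g$, let $(Tg)(x)=\mathbb{E}[g(Y)|X=x]$. With $D=d/dx$ and $y^{\underline{j}}=y(y-1)\cdots(y-j+1)$, we have:

$$T=e^{D^2/2}\quad\text{(Gaussian)},\qquad\qquad T\big(y^{\underline{j}}\big)=x^j\quad\text{(Poisson)}.$$

Thus $T$ is a bijection on polynomials that preserves degrees and leading coefficients.

**Definition 1** (Polynomial Maximal Correlation Function). A real polynomial $g$ is a *polynomial maximal correlation function* if $g(Y)$ has finite positive variance and $CC^*g=\lambda g$ for some $\lambda>0$.

In this case, $f=Tg$ and $g$ form a singular pair after normalization, with singular value $\sqrt\lambda$, and:

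$$\mathbb{E}[f(X)|Y]=\lambda g(Y)\quad a.s. \tag{1}$$

In both models, $\lambda\mathbb{E}[g^2(Y)]=\mathbb{E}[f^2(X)]<\mathbb{E}[g^2(Y)]$, because the conditional variance of $g(Y)$ given $X$ is positive with positive probability. Hence $\lambda<1$ and $\mathbb{E}[g(Y)]=0$.

If the prior has a Lebesgue density, it does not matter which member of a singular pair is required to be a polynomial. Indeed, suppose that $C^*g$ equals a polynomial $f$. The conditional mean of $(g-T^{-1}f)(Y)$ given $X=x$ then vanishes on a set of positive Lebesgue measure. Analyticity and uniqueness of Laplace transforms (or of power series) give $g=T^{-1}f$ almost everywhere.

Finally, Bayes' formula gives posteriors with finite moments of all orders in both models. So (1) is meaningful for any polynomials $f$ and $g$, whatever the prior.

## III. A Differential Equation for the Prior

We define a finite measure $w$, an operator $B$, and an interval $I$ by:

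$$\begin{aligned}
&\text{Gaussian:} && w(dx)=e^{-x^2/2}\,\mathbb{P}_X(dx), && B=-D, && I=\mathbb{R},\\
&\text{Poisson:} && w(dx)=e^{-x}\,\mathbb{P}_X(dx), && B=-xD-1, && I=(0,\infty).
\end{aligned}$$

Throughout this section, $f$ and $g$ are real monic polynomials of the same degree $k\ge1$, and $\lambda$ is real and non-zero. We do not yet require $f=Tg$.

**Lemma 1** (Equation for the Prior). *If (1) holds, then on $I$ the measure $w$ has an analytic density, also denoted $w$, that satisfies:*

$$fw=\lambda\, g(B)w. \tag{2}$$

*Proof.* In the Gaussian model, (1) says that $\int f(x)e^{xy}\,dw=\lambda g(y)\int e^{xy}\,dw$ for real $y$. Both sides are entire in $y$, so the identity holds for imaginary $y$ too.

In the Poisson model, we may assume $\mathbb{P}(X>0)>0$. Then (1) says that $\int (f\psi-\lambda g(xD)\psi)\,dw=0$ for $\psi(x)=x^y$ and every $y\in\mathbb{N}$. Dominated convergence extends this to $\psi(x)=e^{tx}$ for $|t|<1$, and analytic continuation extends it to $\operatorname{Re}t<1$.

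In either model, the tempered distribution $fw-\lambda g(B)w$ therefore has zero Fourier transform. Equation (2) has analytic coefficients, and its leading coefficient does not vanish on $I$. Its distributional solutions on $I$ are thus classical [Hörmander, 1983, Section 3.1], and hence analytic. ■

We next describe the solutions of (2) at infinity. Let $q=1$ in the Gaussian model and $q=0$ in the Poisson model. The vector $W=(x^{-qj}w^{(j)})_{0\le j<k}$ satisfies a system $W'=x^qM(x)W$ with $M$ holomorphic at infinity. The eigenvalues of $M(\infty)$ are the $k$ distinct numbers $-z$ such that:

$$\lambda z^k=1,$$

and the corresponding eigenvectors are $(1,-z,\dots,(-z)^{k-1})$. The classical theorem on irregular singular points with distinct leading eigenvalues [Wasow, 1965, Theorem 12.3] gives the following.

- For each root $z$, there is a unique formal solution $e^{\phi_z(x)}(1+c_1x^{-1}+c_2x^{-2}+\cdots)$, where:
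$$\phi_z(x)=-\tfrac12zx^2+b_zx+\mu_z\log x\ \ \text{(Gaussian)},\qquad \phi_z(x)=-zx+\mu_z\log x\ \ \text{(Poisson)}.$$
- Every ray from the origin lies inside a sector on which (2) has a basis of solutions $\{w_z\}$ satisfying, uniformly as $|x|\to\infty$:
$$w_z(x)=e^{\phi_z(x)}\big(1+O(1/x)\big),\qquad w_z^{(j)}(x)=O\big(|x|^{qj}|e^{\phi_z(x)}|\big)\ \text{ for } j<k. \tag{3}$$

Since (2) is real, $\phi_{\bar z}(x)=\overline{\phi_z(x)}$ for $x>0$.

In the Gaussian model, all solutions are entire. In the Poisson model, the only finite singular point is $0$. It is a regular singular point, because (2) is an equation in $xD$ with polynomial coefficients and constant leading coefficient. Solutions therefore grow at most like a power of $1/|x|$ as $x\to0$ in any sector [Coddington and Levinson, 1955, Chapter 4].

Positivity selects the solution that decays fastest.

**Lemma 2** (Non-Negative Solutions). *Suppose a non-zero solution $w$ of (2) is non-negative and integrable near $+\infty$. Then $\lambda>0$, and in the basis (3) for the positive axis, $w$ is a positive multiple of $w_R$, where $R=\lambda^{-1/k}$.*

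*Proof.* Write $w=\sum_z c_zw_z$, and choose $z$ with the smallest real part subject to $c_z\ne0$. The only other root that can have the same real part is $\bar z$. If $z$ is not real, then as $x\to+\infty$:

$$e^{-\operatorname{Re}\phi_z(x)}w(x)=c_ze^{i\operatorname{Im}\phi_z(x)}+c_{\bar z}e^{-i\operatorname{Im}\phi_z(x)}+o(1).$$

The phase $\operatorname{Im}\phi_z$ is continuous and tends to $\pm\infty$. Hence $c_ze^{it}+c_{\bar z}e^{-it}\ge0$ for all real $t$. This function has mean zero over a period, so it vanishes, contradicting $c_z\ne0$.

If $z<0$, then $|w|\to\infty$, contradicting integrability. Thus $z>0$, which means that $\lambda>0$ and $z=R$. Every other root has smaller real part than $R$, so its coefficient is zero. ■

## IV. The Hermite Case

The first part of the next theorem classifies the priors that satisfy the one-sided relation (1) with equal degrees. The second part shows that only the Gaussian remains once the relation $f=Tg$ is added.

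**Theorem 1** (Hermite Rigidity). *In the scalar Gaussian model:*

*(a) There exist real polynomials $f$ and $g$ of the same positive degree with $\mathbb{E}[f(X)|Y]=g(Y)$ if and only if $\mathbb{P}_X$ has a density that is a polynomial times a Gaussian density.*

*(b) There exists a polynomial maximal correlation function if and only if $\mathbb{P}_X$ is a non-degenerate Gaussian law.*

For part (b), we need a result about zeros of polynomials. In this section, the *height* of $\zeta\in\mathbb{C}$ is $|\operatorname{Im}\zeta|$. For a non-zero polynomial $p$, we let $H(p)$ be the largest height of a zero of $p$, with $H(p)=0$ if $p$ is constant.

**Lemma 3** (Hermite Divisibility). *Let $R>1$, let $g$ be real and monic of degree $k\ge1$, and let $f=e^{D^2/2}g$. If a non-zero polynomial $U$ is non-negative on $\mathbb{R}$ and:*

$$g(Rx-D)\,U=R^kfU,$$

*then $U$ is constant.*

*Proof.* We first recall the classical inequality $H(g)\le H(f)$ (see [de Bruijn, 1950]). If $p$ is non-constant with zeros $\zeta_i$, and $|\operatorname{Im}\zeta|>H(p)$, then $p'(\zeta)/p(\zeta)=\sum_i(\zeta-\zeta_i)^{-1}$ is not real. So $1-aD$ does not increase $H$ when $a$ is real. The inequality follows from $g=\lim_n(1-D^2/(2n))^nf$ and continuity of zeros.

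Let $\gamma_1,\dots,\gamma_k$ be the zeros of $g$, and put $L_\gamma p=(Rx-\gamma)p-p'$. The hypothesis reads:

$$L_{\gamma_1}\cdots L_{\gamma_k}U=R^kfU. \tag{4}$$

Each $L_\gamma$ lowers the multiplicity of every zero of its argument by exactly one. It also has the following property.

> ($*$) If $s>0$, $H(p)\le s$, and $\gamma$ has height at most $s$, then every zero of $L_\gamma p$ of height at least $s$ is a zero of $p$.

Indeed, if $\operatorname{Im}\zeta\ge s$ and $p(\zeta)\neq0$, then:

$$\operatorname{Im}\frac{L_\gamma p(\zeta)}{p(\zeta)}=\operatorname{Im}\Big(R\zeta-\gamma-\sum_i\frac1{\zeta-\zeta_i}\Big)\ge(R-1)s>0.$$

The case $\operatorname{Im}\zeta\le-s$ is symmetric.

*Step 1: All zeros have height zero.* Suppose that $s=H(fU)>0$. Since $H(g)\le H(f)\le s$ and $H(U)\le s$, property ($*$) applies at each stage of (4). Take a zero $\zeta$ of $fU$ with height $s$, and let $m\ge0$ be its multiplicity in $U$. Its multiplicity on the left of (4) is $\max(m-k,0)$. Its multiplicity on the right is at least $\max(m,1)$. This is impossible, so $H(f)=H(g)=H(U)=0$. Applying ($*$) with every $s>0$ shows that all intermediate polynomials in (4) also have $H=0$.

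*Step 2: $U$ has no zeros.* If $\gamma$ and the zeros of $p$ are real, then $L_\gamma p/p$ has derivative $R+\sum_i(x-\zeta_i)^{-2}>0$ at real points where $p\ne0$. So at each stage of (4), the zeros of $L_\gamma p$ that are not zeros of $p$ are simple.

Suppose $U$ is not constant. Its zeros are real and $U\ge0$, so the largest multiplicity $m$ of a zero of $U$ is at least $2$. Every zero on the left of (4) then has multiplicity at most $m-1$, whereas the right side has a zero of multiplicity at least $m$. This is a contradiction. ■

*Proof of Theorem 1.* Suppose the relation in (a) holds, and rescale it to the form (1) with monic polynomials. By Lemmas 1 and 2, $\lambda>0$, and $w$ is an entire function that is a multiple of $w_R$ on the positive axis.

Lemma 2 also applies to $w(-x)$. This function solves (2) with the same $\lambda$ and the polynomials $(-1)^kf(-\cdot)$ and $(-1)^kg(-\cdot)$. The formal solutions of the reflected equation are the reflections of the original ones, up to constant factors. Consequently, the entire function:

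$$U(x)=w(x)\exp\big(\tfrac12Rx^2-b_Rx\big)$$

is polynomially bounded on both halves of the real axis.

On sufficiently narrow sectors around the two halves of the imaginary axis, the root $z=R$ strictly maximizes $\operatorname{Re}(-zx^2)$. By (3), *every* solution of (2) is $O(|e^{\phi_R}|)$ there. So $U$ is polynomially bounded on these sectors as well.

Four sectors remain, each with opening less than $\pi/2$ and with $U$ polynomially bounded on its boundary. Covering the plane by finitely many sectors on which (3) holds shows that $U$ has order at most $2$. The Phragmén–Lindelöf principle says that a holomorphic function of order at most $2$ on a sector of opening less than $\pi/2$ is bounded if it is bounded on the boundary. We apply it to $U(x)/(x-x_0)^N$, with $x_0$ outside the closed sector and $N$ large. This shows that $U$ is polynomially bounded on $\mathbb{C}$, so it is a polynomial.

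The prior density is therefore $U(x)\exp(-\tfrac12(R-1)x^2+b_Rx)$. Its integrability forces $R>1$, which proves the forward direction of (a).

For any prior of this form, we may translate $X$ and $Y$ by the same constant so that $w=Ue^{-Rx^2/2}$, with the same $R$ and a new non-negative polynomial $U$. Then, for every polynomial $g$:

$$g(B)w=e^{-Rx^2/2}\,g(Rx-D)U. \tag{5}$$

To prove the converse in (a), let $d=\deg U$. Divisibility of $g(Rx-D)U$ by $U$ imposes $d$ linear conditions on $g$, so it holds for some non-zero real $g\in\mathsf{span}(y,\dots,y^{d+1})$. The quotient $f$ has the same degree as $g$ and satisfies $fw=g(B)w$. Integrating against $e^{xy}$ gives $\mathbb{E}[f(X)|Y]=g(Y)$.

For (b), let $g$ be a monic polynomial maximal correlation function and let $f=Tg$. The argument above applies, and translation preserves the relation $f=Tg$. Equations (2) and (5), with $\lambda=R^{-k}$, give the hypothesis of Lemma 3. Hence $U$ is constant and the prior is Gaussian. Conversely, $y-\mathbb{E}[Y]$ is a polynomial maximal correlation function for every non-degenerate Gaussian prior. ■

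The restriction to scalar variables is necessary. Let $X\in\mathbb{R}^2$ be an equal mixture of $\mathcal{N}(0,\operatorname{diag}(p_1,p_2))$ and $\mathcal{N}(0,\operatorname{diag}(p_2,p_1))$, with distinct $p_1,p_2>0$, and let $Y$ be $X$ plus independent standard Gaussian noise. Conditioning on the mixture component gives:

$$\mathbb{E}[Y_1Y_2|X]=X_1X_2,\qquad \mathbb{E}[X_1X_2|Y]=\frac{p_1p_2}{(1+p_1)(1+p_2)}\,Y_1Y_2.$$

So this non-Gaussian prior has a polynomial singular pair.

## V. The Laguerre Case

In the Poisson model, the prior has only one end at infinity, and a single polynomial no longer forces conjugacy. The next two theorems show that exactly two are needed.

**Theorem 2** (Laguerre Rigidity). *In the Poisson model, if there are two linearly independent polynomial maximal correlation functions, then $\mathbb{P}_X$ is a gamma law.*

**Theorem 3** (Priors with One Polynomial Pair). *Let $A(y)=\prod_{j=1}^k(y+\alpha_j)$, where $k\ge2$ and $\alpha_1,\dots,\alpha_k>0$, and let $\rho\in(0,1)$. In the Poisson model, there is a non-gamma prior, with a positive analytic density on $(0,\infty)$ and finite moments of all orders, such that:*

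$$\rho_{\mathsf{max}}(X;Y)=\operatorname{Corr}\big((TA)(X),A(Y)\big)=\rho.$$

*Up to scaling, $A-\mathbb{E}[A(Y)]$ is its only polynomial maximal correlation function.*

### A. Zeros in Parabolic Regions

The horizontal strips of Section IV are now replaced by parabolic regions with focus at the origin. In this section, the *height* of $\zeta\in\mathbb{C}$ is:

$$h(\zeta)=|\operatorname{Im}\sqrt\zeta|=\sqrt{(|\zeta|-\operatorname{Re}\zeta)/2},$$

and $H(p)$ is the largest value of $h$ at a zero of $p$ (again $0$ for constants). The points of height zero form the half-line $[0,\infty)$.

If $\operatorname{Im}v\ge t>0$, then $1/v=(-i+\xi)/(2t)$ for some $|\xi|\le1$. It follows that, for all $a\in\mathbb{C}$:

$$\operatorname{Im}v\ge t>0\quad\Longrightarrow\quad\operatorname{Im}\frac av\le\frac{|a|-\operatorname{Re}a}{2t}=\frac{h(a)^2}{t}. \tag{6}$$

**Lemma 4** (Parabola Lemma). *Let $f(x)=\sum_jc_jx^j$ be a monic complex polynomial, and let $g(y)=\sum_jc_jy^{\underline j}$. Then $H(g)\le H(f)$.*

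*Proof.* Fix $y\in\mathbb{C}$ with $t=h(y)>H(f)$, and write $y=u^2$ with $\operatorname{Im}u=t$. Define a linear functional on polynomials by $\Lambda(x^j)=y^{\underline j}$, so that $g(y)=\Lambda(f)$. Since $y^{\underline{j+1}}=(y-j)y^{\underline j}$, every polynomial $p$ satisfies:

$$\Lambda(xp)=y\Lambda(p)-\Lambda(xp'). \tag{7}$$

Let $a_1,\dots,a_k$ be the zeros of $f$, and put $p_S=\prod_{j\in S}(x-a_j)$ for $S\subseteq\{1,\dots,k\}$. We prove by induction on $|S|$ that:

$$\Lambda(p_S)\ne0\qquad\text{and}\qquad v_S\triangleq\frac{\Lambda(xp_S)}{u\Lambda(p_S)}\ \text{ satisfies }\operatorname{Im}v_S\ge t.$$

For $S=\emptyset$, we have $\Lambda(1)=1$ and $v_S=u$. Otherwise, for $j\in S$, put $d_j=u-a_j/v_{S\setminus j}$. By (6) and the induction hypothesis, $\operatorname{Im}d_j\ge t-h(a_j)^2/t>0$. Hence:

$$\Lambda(p_S)=(uv_{S\setminus j}-a_j)\Lambda(p_{S\setminus j})=d_j\,v_{S\setminus j}\,\Lambda(p_{S\setminus j})\ne0.$$

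The same identity gives $\Lambda(xp_{S\setminus j})=u\Lambda(p_S)/d_j$. Substituting $p_S'=\sum_{j\in S}p_{S\setminus j}$ into (7), we obtain:

$$v_S=u-\sum_{j\in S}\frac1{d_j},$$

whose imaginary part is at least $t$. This completes the induction. Taking $S=\{1,\dots,k\}$ gives $g(y)\ne0$. ■

The induction over subsets is modeled on the method of [Heilmann and Lieb, 1972]. The case $H(f)=0$ is a known real-rootedness property (see [Brenti, 1989]). For $f=(x-a)^k$, we have $g(-1)=(-1)^kk!\sum_{j\le k}a^j/j!$. So the lemma also recovers the open zero-free parabolic region $h(a)<1$ for partial sums of the exponential series [Saff and Varga, 1976].

**Lemma 5** (Laguerre Divisibility). *Let $R>1$ and $\alpha>0$. Let $g$ be real and monic of degree $k\ge1$, and let $f=Tg$ in the Poisson model. If a polynomial $U$ with $U(0)\neq0$ is non-negative on $(0,\infty)$ and:*

$$g(Rx-\alpha-xD)\,U=R^kfU,$$

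*then $U$ is constant and $f(0)\ne0$.*

*Proof.* Put $L_\gamma p=(Rx-\alpha-\gamma)p-xp'$, so that the hypothesis again takes the form (4). This operator lowers the multiplicity of every zero of $p$ other than $0$ by exactly one.

We verify ($*$) for the new height. Suppose $H(p)\le s$ and $h(\gamma)\le s$. Let $\zeta=u^2$ with $t=\operatorname{Im}u\ge s>0$ and $p(\zeta)\neq0$. Denoting the zeros of $p$ by $\zeta_i$, we have:

$$\frac{L_\gamma p(\zeta)}{u\,p(\zeta)}=\Big(Ru-\frac\gamma u\Big)+\frac{-\alpha}u+\sum_i\frac{-1}{u-\zeta_i/u}.$$

By (6), the first term has imaginary part at least $Rt-s^2/t>0$, and each $u-\zeta_i/u$ lies in the closed upper half-plane. All the remaining terms therefore have non-negative imaginary part. So $L_\gamma p(\zeta)\ne0$, and ($*$) holds.

Lemma 4 gives $H(g)\le H(f)$, and points of positive height are non-zero. Step 1 in the proof of Lemma 3 thus applies without change. It shows that the zeros of $f$, $g$, $U$, and all intermediate polynomials in (4) lie in $[0,\infty)$.

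Since $L_\gamma p(0)=-(\alpha+\gamma)p(0)$ and each $\gamma_j\ge0$, none of the polynomials produced in (4) vanishes at $0$. In particular, $f(0)\neq0$. Moreover, at each stage:

$$\frac{L_\gamma p(x)}{x\,p(x)}=R-\frac{\alpha+\gamma}x-\sum_i\frac1{x-\zeta_i}$$

has positive derivative at every $x>0$ with $p(x)\ne0$. So the zeros of $L_\gamma p$ that are not zeros of $p$ are simple. All zeros of $U$ lie in $(0,\infty)$ and hence have even multiplicity. The comparison of largest multiplicities in Step 2 of Lemma 3 now shows that $U$ is constant. ■

### B. Two Functions Force a Gamma Prior

*Proof of Theorem 2.* Let $g$ and $\tilde g$ be the two functions, normalized to be monic, with degrees $k,\ell$ and eigenvalues $\lambda,\tilde\lambda\in(0,1)$. Since $g(Y)$ is not constant, $\mathbb{P}(X>0)>0$. By Lemma 1, $w$ is a non-zero solution on $(0,\infty)$ of both corresponding equations (2).

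*Step 1: The degrees differ.* By Lemma 2, the limit $R=-\lim_{x\to\infty}x^{-1}\log w(x)$ exists, and every polynomial maximal correlation function of degree $m$ has eigenvalue $R^{-m}$. In particular, $R>1$.

If $k=\ell$, then $\lambda=\tilde\lambda$. The difference $g-\tilde g$ is non-zero and has mean zero, so it is a polynomial maximal correlation function of some degree $1\le m<k$. Its eigenvalue is both $R^{-m}$ and $R^{-k}$, which is impossible. Thus $k\ne\ell$.

*Step 2: Every common solution is a multiple of $w$.* Write $f=Tg=\sum_jc_jx^j$, with $c_k=1$ and $c_{k-1}=a$. The operator $B$ is the formal adjoint of $xD$, and $(xD)^{\underline j}=x^jD^j$. So (2) becomes:

$$\sum_jc_jx^jw=\lambda\sum_jc_j(-D)^j(x^jw).$$

Substitute the formal solution $e^{-zx}x^{\mu_z}(1+c/x+\cdots)$, where $\lambda z^k=1$. The coefficients of $e^{-zx}x^{k+\mu_z-1}$ give $a+c=c+(a-k(k+\mu_z))/z$. The same computation applies to the second equation, and we get:

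$$\mu_z=-k+\frac ak(1-z),\qquad\qquad\tilde\mu_z=-\ell+\frac{\tilde a}\ell(1-z). \tag{8}$$

Choose a ray $\arg x=\varepsilon$ inside the sectors around the positive axis on which (3) holds for the two equations. For small $\varepsilon>0$, the numbers $\operatorname{Re}(ze^{i\varepsilon})$ are distinct as $z$ ranges over the union of the two sets of roots, and $z=R$ gives the largest. Along this ray, each non-zero solution of either equation is asymptotic to a non-zero multiple of a single basis element. That element has $z=R$ only when the solution is a multiple of $w$.

For a common solution, the two asymptotic descriptions must have the same $z$. The ratio $x^{\mu_z-\tilde\mu_z}$ must then have a finite non-zero limit along the ray, so $\mu_z=\tilde\mu_z$. Applied to $w$, this gives $\mu_R=\tilde\mu_R$. A common solution independent of $w$ would give the same equality at some $z\ne R$. The two affine functions of $z$ in (8) would then coincide. Evaluating them at $z=1$ would give $k=\ell$, contrary to Step 1.

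*Step 3: The form of $w$.* Apply Euclid's algorithm to the two differential operators in the ring $\mathbb{C}(x)[D]$. It produces a common right divisor that is also a left linear combination of them. On an interval avoiding the finitely many singularities involved, the kernel of this divisor is exactly the space of common solutions. Such solutions continue analytically to $(0,\infty)$, so the divisor has order one by Step 2. Therefore $r=w'/w$ is a rational function.

Since $w$ continues analytically along every path avoiding $0$, each non-zero pole of $r$ is simple with a positive integer residue. Since $w$ has at most power growth near $0$ in every sector, $r$ has at most a simple pole there. Finally, $\log w(x)\sim-Rx$ gives $r(\infty)=-R$. Hence:

$$w(x)=x^{\alpha-1}U(x)e^{-Rx}\qquad(x>0),$$

where $U$ is a polynomial with $U(0)\ne0$. The residue $\alpha-1$ is real because $r$ is real on the positive axis. It follows that $U\ge0$ on $(0,\infty)$, and integrability at $0$ gives $\alpha>0$.

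*Step 4: Removing the polynomial factor and the atom.* For any polynomial $p$:

$$B\big(x^{\alpha-1}e^{-Rx}p\big)=x^{\alpha-1}e^{-Rx}(Rx-\alpha-xD)p.$$

So (2) is the hypothesis of Lemma 5, and we conclude that $U$ is constant and $f(0)\ne0$.

Now integrate (2) over $(0,\infty)$. Since $Bv=-(xv)'$ and $\alpha>0$, the boundary terms vanish, and $\int_{(0,\infty)}(f-\lambda g(0))\,dw=0$. Equation (1) at $Y=0$ is the same identity with the integral taken over $[0,\infty)$. Subtracting and using $g(0)=f(0)$ gives:

$$(1-\lambda)f(0)\,\mathbb{P}(X=0)=0.$$

Thus there is no atom at $0$, and $\mathbb{P}_X$ is the gamma law with shape $\alpha$ and rate $R-1$. ■

### C. One Function Does Not

*Proof of Theorem 3.* Put $\lambda=\rho^2$ and $R=\lambda^{-1/k}>1$, and write $TA=\sum_{j=0}^kF_jx^j$. The coefficients of $A$ are positive, and Poisson moments are polynomials with non-negative coefficients. So $F_j\ge0$, with $F_k=1$ and $F_0=A(0)$. Let:

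$$g=A-\frac{A(0)}{1-\lambda},\qquad f=Tg,\qquad \Phi(x)=\sum_{j=1}^kF_jx^j.$$

For these polynomials, (2) is the equation $\lambda A(B)w=\Phi w$. We take $w$ to be the real part of the solution $w_R$, continued to $(0,\infty)$. It solves the equation, and $w(x)\sim x^{\mu_R}e^{-Rx}$ as $x\to\infty$.

*Step 1: Positivity.* Put $v_0=w$ and $v_j=(B+\alpha_j)v_{j-1}$, so that $v_k=\Phi w/\lambda$. By (3), all of these functions decay exponentially. Since $(B+\alpha)v=-x^\alpha(x^{1-\alpha}v)'$, we have:

$$v_{j-1}(x)=x^{\alpha_j-1}\int_x^\infty t^{-\alpha_j}v_j(t)\,dt. \tag{9}$$

If $w$ had a zero in $(0,\infty)$, it would have a largest one, say $x_0$. Then $v_k>0$ on $(x_0,\infty)$, and (9) would successively make $v_{k-1},\dots,v_0$ positive on $[x_0,\infty)$. This contradicts $w(x_0)=0$. So $w$, and with it every $v_j$, is positive on $(0,\infty)$.

*Step 2: The prior.* Let $m_y=\int_0^\infty x^yw(x)\,dx\in(0,\infty]$ for $y\in\mathbb{N}$. Tonelli's theorem applied to (9) gives $(y+\alpha_j)\int x^yv_{j-1}\,dx=\int x^yv_j\,dx$. Hence:

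$$\lambda A(y)\,m_y=\sum_{j=1}^kF_j\,m_{y+j}. \tag{10}$$

Since $w$ has at most power growth at $0$, $m_y$ is finite for large $y$. Downward induction in (10) then makes every $m_y$ finite.

We take the prior density to be proportional to $e^xw(x)$. It has finite moments of all orders because $m_0<\infty$ and $R>1$. As $f(0)=-\lambda A(0)/(1-\lambda)$, equation (10) is equivalent to $\int x^yfw\,dx=\lambda g(y)m_y$, which is (1). So $g$ is a polynomial maximal correlation function, and $\operatorname{Corr}(f(X),g(Y))=\rho$.

*Step 3: Maximality.* We use a standard monotone eigenfunction argument (compare [Diaconis et al., 2010]). The operator $K=CC^*$ preserves non-decreasing functions. Indeed, $\mathsf{Poisson}(x)$ increases stochastically with $x$, and the posterior given $y+1$ is the posterior given $y$ reweighted by the increasing function $x$.

Let $\psi:\mathbb{N}\to\mathbb{R}$ have finite support. Since $g$ is strictly increasing on $\mathbb{N}$, both $cg\pm\psi$ are non-decreasing for some $c>0$. So are $c\lambda^ng\pm K^n\psi$, and therefore:

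$$|K^n\psi(y)-K^n\psi(y')|\le c\lambda^n|g(y)-g(y')|\qquad\text{for all }y,y',n\in\mathbb{N}.$$

Squaring and averaging over two independent copies of $Y$ gives $\|K^n(\psi-\mathbb{E}[\psi(Y)])\|\le c\lambda^n\|g\|$ in $\mathcal{L}^2(\mathbb{P}_Y)$. The spectral projection of $K$ onto $(\lambda,1]$ thus annihilates $\psi-\mathbb{E}[\psi(Y)]$. Such functions are dense in the zero mean subspace, so $\rho_{\mathsf{max}}^2(X;Y)=\lambda$.

Finally, if the prior were gamma, its tail would force its rate to be $R-1$. We would then have $\operatorname{Corr}^2(X,Y)=1/R>R^{-k}=\rho_{\mathsf{max}}^2(X;Y)$, which is impossible. The last assertion of the theorem now follows from Theorem 2. ■

For an explicit example, take $A(y)=(y+1)^2$ and $\rho=1/3$, so that $TA=x^2+3x+1$. Consider the following mixture of exponential densities:

$$P_X(x)\ \propto\ \int_3^\infty e^{-(t-1)x}\,\frac{(t-3)^4}{(t+3)^5}\,dt.$$

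Here $m_y\propto y!\int_3^\infty t^{-y-1}(t-3)^4(t+3)^{-5}\,dt$, and (10) reduces to:

$$\int_3^\infty\Big(y+2+3t-\frac{(y+1)t^2}9\Big)\frac{(t-3)^4}{t^{y+3}(t+3)^5}\,dt=0.$$

This holds because the integrand is the derivative of $\frac19t^{-y-2}(t-3)^5(t+3)^{-4}$, which vanishes at both ends. By Step 3, the maximal correlation under this prior is exactly $1/3$, and it is attained by $X^2+3X$ and $(Y+1)^2$.

## VI. The Jacobi Case

Let $P_{Y|X=x}=\mathsf{binomial}(n,x)$. Every function on $\{0,\dots,n\}$ is a unique polynomial of degree at most $n$, so being a polynomial is no restriction here. We ask instead whether the particular singular pairs of a beta prior force conjugacy.

Fix $\alpha,\beta>0$. Let $J_j$ be the orthonormal Jacobi polynomials of $\mathsf{beta}(\alpha,\beta)$, and let $Q_j$ be the orthonormal Hahn polynomials of the beta-binomial marginal, both with positive leading coefficients. Under the beta prior, $(J_j,Q_j)$ is a singular pair for $0\le j\le n$ [Makur, 2016, Theorem 5]. The singular values are strictly decreasing and are given by [Diaconis et al., 2008]:

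$$\sigma_j^2=\prod_{i=0}^{j-1}\frac{n-i}{\alpha+\beta+n+i}.$$

The construction below rests on the familiar fact that binomial posterior moments depend on only finitely many moments of the prior (compare [Diaconis and Ylvisaker, 1979]).

**Theorem 4** (Jacobi Non-Rigidity). *Let $1\le m\le n$. For all sufficiently small $\varepsilon\ne0$, the product of $1+\varepsilon J_{n+m+1}$ and the $\mathsf{beta}(\alpha,\beta)$ density is a non-beta prior density. Its first $m$ non-trivial singular values are $\sigma_1,\dots,\sigma_m$, with singular pairs $(J_1,Q_1),\dots,(J_m,Q_m)$. If $m\le n-2$, then $CC^*$ has no eigenfunction of degree $m+1$ under this prior.*

*Proof.* For small $\varepsilon$, the perturbed function is a positive probability density with the same first $n+m\ge2$ moments as the beta density. It is not a beta density, because two moments determine a beta law.

The likelihood $P_{Y|X}(y|x)$ is a polynomial of degree $n$ in $x$. So the perturbation changes neither $P_Y$ nor $\mathbb{E}[J_j(X)P_{Y|X}(y|X)]$ for $j\le m$. Hence $CJ_j=\sigma_jQ_j$ still holds for $j\le m$, and these $J_j$ remain orthonormal because $2m\le n+m$. The identities $C^*Q_j=\sigma_jJ_j$ do not involve the prior. By continuity, the eigenvalues of $CC^*$ remain simple and keep their order for small $\varepsilon$. This proves the claim about the first $m$ pairs.

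An eigenfunction of degree $m+1$ would be orthogonal to $Q_0,\dots,Q_m$, and hence a multiple of $Q_{m+1}$. Then $CJ_{m+1}$ would also be a multiple of $Q_{m+1}$. Only the leading coefficient of $J_{m+1}(x)P_{Y|X}(y|x)$ contributes to its inner product with $J_{n+m+1}$, so for some $c\ne0$:

$$P_Y(y)\,(CJ_{m+1})(y)=\sigma_{m+1}P_Y(y)Q_{m+1}(y)+\varepsilon c\,(-1)^y\binom ny.$$

Thus $Q_{m+1}$ would alternate in sign on $\{0,\dots,n\}$. This requires $n$ real zeros, which is impossible when $m+1<n$. ■

## VII. Conclusion

We examined how far the Hermite, Laguerre, and Jacobi decompositions extend beyond conjugate priors when the scalar likelihood is held fixed. For the Gaussian likelihood, the number of linearly independent polynomial maximal correlation functions is $0$ or $\infty$, and it is infinite only for Gaussian priors. For the Poisson likelihood, it is $0$, $1$, or $\infty$. It is infinite only for gamma priors, and the value $1$ occurs with every degree $k\ge2$ and every maximal correlation in $(0,1)$. For the binomial likelihood, even the full list of singular pairs with non-zero singular value does not force a beta prior. We have not treated the other three natural exponential families with quadratic variance function.
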